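# Continuous-time Model-based Reinforcement Learning on a Fixed Measurement Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Most physical systems are measured at the same times in every trial. The no-regret guarantees for continuous-time reinforcement learning with nonparametric dynamics, however, use measurement times that move or become dense. We determine when this is necessary. Suppose the dynamics lie in the reproducing kernel Hilbert space (RKHS) of a stationary kernel whose spectral density has a regular tail $e^{-w(|\xi|)}$. We show that a fixed grid allows sublinear regret if and only if $\int^\infty w(r)r^{-2}\,dr=\infty$. If the integral diverges, as for the RBF kernel, one noisy state measurement at one fixed time suffices, without any controllability assumption. If it converges, as for Matérn kernels, regret is linear even with exact states and derivatives. For the RBF kernel and a sufficiently fine fixed grid of noisy measurements, the minimax regret over $N$ episodes is $N/(\log N)^{\Theta(1)}$. The optimistic algorithm OCoRL, in contrast, can have linear regret on every fixed grid.

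## 1 Introduction

A robot's encoders run at a fixed rate, and a clinical protocol fixes the days on which blood is drawn. The system keeps moving between measurements, and cost keeps accumulating. A learner that competes with the best continuous-time policy is thus responsible for parts of the trajectory that it never sees.

Treven et al. (2023) made the measurement times part of the learning problem through the *measurement selection strategy* (MSS). Their algorithm OCoRL has sublinear regret for common kernels if it measures at the most uncertain times, or on an equidistant grid with $n$ points in episode $n$. They note that their analysis does not cover a grid that stays fixed, and Iten et al. (2025) describe the growth of the grid as necessary.

We ask *for which kernels* the measurement times have to move at all. Although the times are fixed, the learner can change its policy, and with it the states that are seen at those times. The question is whether these states reveal everything that happens in between.

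**Contributions.** For regular stationary kernels, we characterize the pairs of a kernel and a prescribed MSS that allow sublinear regret (Theorem 3). Either the measurement times accumulate everywhere in the episode, or the kernel satisfies Krein's condition. The main step is an identifiability theorem: under Krein's condition, the state at a *single* time, as a function of the policy, determines every trajectory at all times (Theorem 2). This holds for every system in the RKHS and needs no Nyquist condition. We then quantify the price of a fixed grid for the RBF kernel (Theorem 4), and show that OCoRL cannot use one (Proposition 5).

## 2 Problem setting

We use the episodic model of Treven et al. (2023). Let $\mathcal U=[-1,1]^{d_u}$ with $d_u\ge1$, and let $d=d_x+d_u$. The class $\Pi$ consists of all $L_\pi$-Lipschitz maps $\mathbb R^{d_x}\to\mathcal U$, where $L_\pi>0$. For dynamics $f$ and a policy $\pi$, let $x^f_\pi$ solve
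$$\dot x=f(x,\pi(x)),\qquad x(0)=0,$$
and write $z^f_\pi=(x^f_\pi,\pi(x^f_\pi))$. The running cost $\ell$ is known and $1$-Lipschitz, and $J(\pi,f)=\int_0^T\ell(z^f_\pi(t))\,dt$. The true dynamics $f^*$ are unknown.

**Definition 1 (Prescribed MSS).** A prescribed MSS is a sequence $S=(S_n)_{n\ge1}$ of finite subsets of $[0,T]$, given in advance. Its *limit set* is
$$\Lambda(S)=\bigcap_{N\ge1}\overline{\textstyle\bigcup_{n\ge N}S_n}.$$
If all $S_n$ equal the same nonempty set, we call $S$ a *fixed grid*.

In episode $n$, the learner plays $\pi_n\in\Pi$. For each $t\in S_n$, it observes $z^{f^*}_{\pi_n}(t)$ and $\dot x^{f^*}_{\pi_n}(t)$ with independent Gaussian noise of levels $\sigma_z\in[0,\infty)$ and $\sigma_y\in[0,\infty]$, respectively. The value $\sigma_y=\infty$ means that derivatives are not observed. Treven et al. consider $\sigma_z=0$ and $0<\sigma_y<\infty$.

**Performance measure.** The regret is $R_N=\sum_{n=1}^N\big(J(\pi_n,f^*)-\inf_{\pi\in\Pi}J(\pi,f^*)\big)$. Let $\mathcal H_k$ be the RKHS of a kernel $k$, and let $\mathcal F_B=\{f:\|f_j\|_k\le B\text{ for all }j\le d_x\}$ with $B>0$. We study
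$$R_N^*(S)=\sup_\ell\ \inf_{\text{learner}}\ \sup_{f^*\in\mathcal F_B}\mathbb E R_N .$$
Functions in the RKHS on a subset extend to $\mathbb R^d$ with the same norm, so we regard $f^*$ as defined on $\mathbb R^d$. The learner only applies controls in $\mathcal U$.

### 2.1 Assumptions

**Assumption 1 (Regular spectrum).** The kernel is $k(z,z')=\int e^{i\xi\cdot(z-z')}\rho(\xi)\,d\xi$. The density $\rho$ is even, is bounded away from zero on bounded sets, and satisfies $\int(1+|\xi|^2)\rho<\infty$. For $|\xi|\ge r_0>0$, we have $\rho(\xi)\asymp e^{-w(|\xi|)}$. Here $w$ is positive, increasing, $C^1$, and either concave or convex, and $rw'(r)$ is nondecreasing.

We make this assumption throughout. If $g(z)=\int\hat g(\xi)e^{i\xi\cdot z}d\xi$, then $\|g\|_k^2=\int|\hat g|^2/\rho$. By Cauchy–Schwarz,
$$\|D^jg\|_\infty\le\int|\xi|^j|\hat g|\le\|g\|_k\Big(\int|\xi|^{2j}\rho\Big)^{1/2}.\tag{1}$$
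Hence the members of $\mathcal F_B$ are uniformly bounded and have a common Lipschitz constant $L_f$. By the Riemann–Lebesgue lemma, they and their first derivatives vanish at infinity.

**Definition 2 (Krein's condition).** The kernel satisfies Krein's condition if
$$\int_{r_0}^\infty\frac{w(r)}{r^2}\,dr=\infty.\tag{K}$$

| Kernel | $w(r)$ | (K) |
|---|---|---|
| RBF | $r^2/2$ | holds |
| Rational quadratic | $ar+b\log r$ | holds |
| Nearly exponential spectrum | $r/(\log r)^p$ | holds iff $p\le1$ |
| Stretched exponential spectrum | $r^p$, $0<p<1$ | fails |
| Matérn, $\nu>1$ | $(2\nu+d)\log r$ | fails |

Constants $c,C>0$ may depend on $k,B,T,L_\pi,S$, the dimensions and the noise levels.

## 3 Learning from Prescribed Measurements

Let the *signal* $Y^f(\pi,t)$ be $x^f_\pi(t)$ if $\sigma_y=\infty$, and $(x^f_\pi(t),\dot x^f_\pi(t))$ otherwise. Define
$$\operatorname{dist}(f,g)=\sup_{\pi\in\Pi,\ t\in\Lambda(S)}|Y^f(\pi,t)-Y^g(\pi,t)|.$$

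> **Test-then-Commit**, with accuracy $\eta\in(0,1)$
>
> 1. Take a smallest $\eta$-net $\mathcal G\subset\mathcal F_B$ for $\operatorname{dist}$, and let $M(\eta)=|\mathcal G|$.
> 2. For each pair $g,g'\in\mathcal G$, choose a *test* $(\pi,t)\in\Pi\times\Lambda(S)$ that attains $\operatorname{dist}(g,g')$ up to $\eta$.
> 3. For each test, play $\pi$ until $\lceil CM(\eta)^2\eta^{-3}\rceil$ measurements at times within $c\eta$ of $t$ have been collected. Average the observed signals.
> 4. Choose $\hat f\in\mathcal G$ to minimize the largest discrepancy with these averages. From then on, play an $\eta$-optimal policy for $\hat f$.

**Modulus of identifiability.** The regret depends on how far apart the trajectories of two systems with similar signals can be:
$$\omega(\eta)=\sup\big\{|x^f_\pi(t)-x^g_\pi(t)|:\ f,g\in\mathcal F_B,\ \operatorname{dist}(f,g)\le\eta,\ \pi\in\Pi,\ t\le T\big\}.$$

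**Proposition 1.** *If $\Lambda(S)\neq\emptyset$, Test-then-Commit satisfies*
$$\mathbb ER_N\le CN_0(\eta)+CN\big(\omega(8\eta)+\eta\big).$$
*Here $N_0(\eta)$ is finite and independent of $f^*$, $\ell$ and $N$. For a fixed grid, $N_0(\eta)\le CM(\eta)^4\eta^{-3}$.*

All proofs are in Appendix A.

### 3.1 Measurement selection strategies with sublinear regret

We first show that one measurement time is enough to identify the system.

**Theorem 2.** *Assume (K), and let $\tau>0$ and $f,g\in\mathcal H_k^{d_x}$. If $x^f_\pi(\tau)=x^g_\pi(\tau)$ for all $\pi\in\Pi$, then $x^f_\pi(t)=x^g_\pi(t)$ for all $\pi\in\Pi$ and all $t\ge0$.*

The proof has three steps. First, (K) makes the state a quasi-analytic function of the policy, so the identity at time $\tau$ extends to policies with arbitrarily large values. Second, both systems almost stop under very large controls. Such controls can therefore delay the start of a trajectory, which has the effect of moving the measurement time. Third, the two systems might be delayed by different amounts. We exclude this by repeating the delay until one of them has no time left to move.

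Together with Proposition 1 and a lower bound, this gives our main result.

**Theorem 3.** *Let $S$ be a prescribed MSS whose limit set contains a positive time. For all noise levels,*
$$R^*_N(S)=o(N)\quad\Longleftrightarrow\quad\Lambda(S)=[0,T]\ \text{ or (K) holds.}$$
*In the remaining case, $R_N^*(S)\ge cN$ for all $N$.*

For fixed grids, the number of measurements plays no role in this criterion. Under (K), a noisy reading of the final state is enough. Without (K), no finite grid of exact states and derivatives is enough.

### 3.2 Regret rates for the RBF kernel

**Theorem 4.** *Let $k(z,z')=e^{-|z-z'|^2/2}$, and let $S$ be a fixed grid with $m$ points. The following hold for all large $N$.*

*(a) If $\sigma_y<\infty$ and the grid contains a time $\tau\in(0,\frac1{8L_f}]$, then*
$$R_N^*(S)\le CN(\log N)^{-1/(9(d+1))}.$$

*(b) If $\sigma_z>0$ and $\sigma_y>0$, then*
$$R_N^*(S)\ge cN(\log N)^{-(d+1)(m+1)}.$$

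Part (a) covers the observation model of Treven et al. on every sufficiently fine equidistant grid. Part (b) needs noise in the state, although any positive amount will do.

**Summary.** The kernel decides whether a fixed grid allows sublinear regret. Even for the RBF kernel, a fixed grid of noisy measurements rules out every worst-case rate $N^{1-\alpha}$ with $\alpha>0$.

## 4 Related work

**Continuous-time reinforcement learning.** The closest work is Treven et al. (2023), who obtain $\sqrt N\operatorname{polylog}N$ regret for the RBF kernel with adaptive times or growing grids. Iten et al. (2025) give a more scalable algorithm in the same model. Zhao et al. (2025a) use one uniformly random time per episode. Zhao et al. (2025b) add a random time to each cell of a grid. None of these results gives sublinear regret when all measurements are confined to one finite set of times.

**Sampling and identifiability.** Slow sampling can make different systems indistinguishable. Zeng et al. (2022) derive a Nyquist-type threshold for autonomous nonlinear systems. Sontag, Wang and Megretski (2009) give a counterexample for a fixed sampling period in bilinear systems. The difference between reachability at one exact time and at any time was analyzed by Sussmann and Jurdjevic (1972), and it motivates our use of delays.

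**Quasi-analytic kernels.** The integral in (K) is classical in prediction theory (Krein, 1945). Karvonen (2021) relates such conditions to the presence of bump functions and polynomials in an RKHS. See also Steinwart, Hush and Scovel (2006) and Dette and Zhigljavsky (2021). These results concern continuation from open sets. The states seen at a fixed time need not contain an open set, and Theorem 2 is given no values of $f$ at all.

Several of our tools are standard. These are the regularity of flows in Denjoy–Carleman classes (Komatsu, 1980), bumps built from infinite convolutions (Ingham, 1934), relaxed controls (Warga, 1972), and minimum-distance selection by pairwise tests (Yatracos, 1985). We prove the versions that we need.

## 5 Examples

**Is analyticity of the dynamics enough?** It is not. The analytic systems $\dot x=1/(1\pm\frac12\sin2\pi x)$ both have $x(j)=j$ and $\dot x(j)=1$ at every integer time, but they differ in between. These systems ignore the control. Under (K), no nonzero RKHS function does so, because it would be constant in $u$ and also vanish at infinity. Theorem 2 thus shows how strong the RBF assumption is. Theorem 4(b) holds because RBF functions can *almost* ignore the control.

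**Can OCoRL learn on a fixed grid?** Take $d_x=d_u=1$, the RBF kernel, $\sigma_z=0$ and $0<\sigma_y<\infty$. Let $\mu_n$ and $s_n$ be the Gaussian process posterior mean and standard deviation after $n$ episodes. Let $\mathcal M_n$ be the set of $L_f$-Lipschitz functions $f$ with $|f-\mu_n|\le\beta_ns_n$ pointwise. In episode $n+1$, OCoRL minimizes $J(\pi,f)$ over $\Pi\times\mathcal M_n$ and plays the resulting policy.

We take the usual form $\beta_n=B+b_n$ (cf. Chowdhury and Gopalan, 2017). The numbers $b_n\ge0$ satisfy $b_n=O(\sqrt n)$ and ensure that, with probability at least $1-\delta$,
$$|f^*-\mu_n|\le(\|f^*\|_k+b_n)s_n\quad\text{for all }n\ge0.\tag{2}$$

**Proposition 5.** *For every fixed grid there are $f^*\in\mathcal F_B$, a cost $\ell$ and $c>0$ such that, with probability at least $1-\delta$, OCoRL has $R_N\ge cN$ for all $N$. This holds for every tie-breaking rule.*

The limitation noted by Treven et al. therefore belongs to the algorithm, and a sharper analysis cannot remove it. As in partial monitoring (Kirschner, Lattimore and Krause, 2020), evaluating a promising policy can require playing policies that are known to be poor.

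## 6 Conclusion

We showed that Krein's condition decides whether continuous-time control can be learned on a fixed measurement grid. Our learner is information-theoretic, and we make no claim of computational efficiency. The logarithmic exponents in Theorem 4 do not match, and we do not know whether exact state measurements allow a polynomial rate.

## A Theory

Section A.1 proves Proposition 1. Sections A.2 and A.3 prove Theorem 2 and the positive half of Theorem 3. Section A.4 contains the lower bounds, Section A.5 the RBF upper bound, and Section A.6 the example for OCoRL. Auxiliary facts are collected in Section A.7.

### A.1 Bounding Regret with the Modulus of Identifiability

All trajectories on $[0,T]$ lie in one compact set $\mathcal Z_0$, so the regret of an episode is at most $C$. Signals are $C$-Lipschitz in $t$. By Grönwall's inequality, the signals of $f$ and $g$ differ by at most $C\sup_{\mathcal Z_0}|f-g|$ at all times $t\le T$. The ball $\mathcal F_B$ is weakly compact and equi-Lipschitz, hence compact under locally uniform convergence. In particular, $M(\eta)<\infty$.

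*Proof of Proposition 1.* Every test time lies in $\Lambda(S)$, so step 3 ends after a finite, deterministic number $N_0(\eta)$ of episodes. There are at most $M(\eta)^2$ tests, which gives the bound for a fixed grid.

Each average has bias at most $\eta$. By Chebyshev's inequality and a union bound, all averages are within $2\eta$ of the true signals with probability at least $1-\eta$. Work on this event, and choose $g\in\mathcal G$ with $\operatorname{dist}(g,f^*)\le\eta$.

The discrepancy of $g$ is at most $3\eta$, and hence so is that of $\hat f$. The test for this pair gives $\operatorname{dist}(g,\hat f)\le7\eta$, so $\operatorname{dist}(f^*,\hat f)\le8\eta$. Therefore $|J(\pi,f^*)-J(\pi,\hat f)|\le C\omega(8\eta)$ for all $\pi\in\Pi$, and the bound follows. ∎

### A.2 Continuation in the Policy

We assume (K) in this section and the next.

**Lemma 6.** *There is a nondecreasing sequence $A_n\ge1$ with $\sum_n1/(nA_n)=\infty$ such that*
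$$\|D^jg\|_\infty\le C\|g\|_kA_n^{j-1}j!\qquad\text{for all }g\in\mathcal H_k\text{ and }1\le j\le n.$$

*Proof.* We use only the upper bound on $\rho$. A convex $w$ satisfies $w(r)\ge ar-C$ for some $a>0$, and we may then replace it by $ar$. So assume that $w$ is concave.

By Tonelli's theorem, (K) gives $\int^\infty w'(r)r^{-1}dr=\infty$. Thus $rw'(r)\to\infty$, and $r^{d+2}e^{-w(r)}$ is bounded. For large $n$, choose $r_n$ with $r_nw'(r_n)=2n+d+1$. For $r\ge r_n$, we have $e^{-w(r)}\le e^{-w(r_n)}(r_n/r)^{2n+d+1}$. Splitting the integral at $r_n$ yields
$$\int|\xi|^{2n}\rho\le r_n^{2n-2}\int|\xi|^2\rho+Ce^{-w(r_n)}r_n^{2n+d}\le Cr_n^{2n-2}.$$
Concavity gives $r_j\le(d+3)j/w'(r_n)$ for $j\le n$. By (1) and $j^{j-1}\le e^{j-1}j!$, the derivative bound holds with $A_n=\max\{1,e(d+3)/w'(r_n)\}$. The finitely many small indices are covered by setting $A_n=1$ there and enlarging $C$.

Finally, $nA_n\le Cr_n$ and $\#\{n:r_n\le r\}\ge rw'(r)/2-C$. The claim follows from
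$$\sum_n\frac1{r_n}=\int\frac{\#\{n:r_n\le r\}}{r^2}\,dr=\infty.\qquad∎$$

**Lemma 7.** *Let $f\in\mathcal H_k^{d_x}$ and $\bar u\in\mathbb R^{d_u}$, and let $P$ be a polynomial map. Let $x(t;\theta,\lambda)$ solve*
$$\dot x=\theta f(x,\bar u+\lambda P(x)),\qquad x(0)=0.$$
*For fixed $t$ and bounded $(\theta,\lambda)$, there is $K$ such that $|\partial_\theta^nx|$ and $|\partial_\lambda^nx|$ are at most $(KnA_n)^n$ for all $n\ge1$.*

*Proof.* Fix $n$. For a smooth curve $y$, a point of its domain and $r>0$, put $\Phi_y=\sum_{j=1}^n|y^{(j)}|r^j/j!$. Suppose $\|D^jV\|\le K_1^jA_n^{j-1}j!$ along $y$ for $1\le j\le n$. Faà di Bruno's formula gives
$$\Phi_{V\circ y}\le\sum_{j=1}^nK_1^jA_n^{j-1}\Phi_y^j\le2K_1\Phi_y\qquad\text{if }\Phi_y\le\frac1{2K_1A_n}.\tag{3}$$

The vector $y=(x,\theta,\lambda)$ stays in a compact set and solves an equation $\dot y=V(y)$. Here $V$ is the composition of a polynomial map, the map $(z,\theta)\mapsto(f(z),\theta)$, and another polynomial map. By Lemma 6, (3) applies to all three, with $K_1$ independent of $n$. So there is $K_2\ge1$, independent of $n$, such that $\Phi_{V\circ y}\le K_2\Phi_y$ whenever $\Phi_y\le1/(K_2A_n)$.

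View $y(s)$ as a curve in $\theta$ or in $\lambda$. Then $\Phi_{y(s)}\le r+\int_0^s\Phi_{V\circ y(s')}\,ds'$. Take $r=e^{-K_2t}/(2K_2A_n)$. Continuity and Grönwall's inequality give $\Phi_{y(s)}\le1/(2K_2A_n)\le1$ for all $s\le t$. The $n$-th derivative is therefore at most $n!\,r^{-n}$. ∎

Fix $f,g\in\mathcal H_k^{d_x}$. Call a pair of times $(a,b)$ *matched* if $x^f_\pi(a)=x^g_\pi(b)$ for **every** locally Lipschitz $\pi:\mathbb R^{d_x}\to\mathbb R^{d_u}$. For $\bar u\in\mathbb R^{d_u}$ and $\delta>0$, let $\Pi(\bar u,\delta)$ be the set of $\delta$-Lipschitz policies with $|\pi-\bar u|\le\delta$.

**Lemma 8.** *(i) If $x^f_\pi(a)=x^g_\pi(b)$ for all $\pi$ in some class $\Pi(\bar u,\delta)$, then $(a,b)$ is matched.*

*(ii) If $(t,t)$ is matched for all $t\in[0,\tau]$, where $\tau>0$, then it is matched for all $t\ge0$.*

*Proof.* (i) Since $f$ and $g$ are bounded, all trajectories up to time $\max\{a,b\}$ lie in one ball. Let $P$ be a polynomial map. For small $\lambda$, the policy $\bar u+\lambda P$ agrees on this ball with a member of $\Pi(\bar u,\delta)$, namely its composition with the projection onto the ball. Thus
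$$\lambda\mapsto x^f_{\bar u+\lambda P}(a)-x^g_{\bar u+\lambda P}(b)$$
vanishes near $0$. By Lemma 7 and Fact 12, it vanishes at $\lambda=1$. This covers all polynomial policies.

A locally Lipschitz $\pi$ is a uniform limit of polynomials on the ball. The trajectories converge by Grönwall's inequality, applied with the Lipschitz constant of $\pi$.

(ii) For a polynomial policy, the state at time $\theta$ is $x(1;\theta,1)$. Apply Lemma 7 and Fact 12 in $\theta$, and then approximate as in (i). ∎

### A.3 Identifiability from One Measurement Time

*Proof of Theorem 2.* Since $\Pi(0,\delta)\subset\Pi$ for small $\delta$, Lemma 8 shows that $(\tau,\tau)$ is matched.

**Step 1: a control with nearly straight trajectories.** For all sufficiently large $|\bar u|$, both $\sup_x\|D_xf(x,\bar u)\|$ and $\sup_x\|D_xg(x,\bar u)\|$ are at most $1/(100\tau)$. Suppose that $v=f(0,\bar u)\ne0$. Then for small $\delta$,
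$$|f(x,u)-v|\le|v|/10\qquad\text{whenever }|x|\le5\tau|v|\text{ and }|u-\bar u|\le\delta.\tag{4}$$
In particular, the constant policy $\bar u$ satisfies
$$x^f_{\bar u}(t)\ne0\qquad\text{for }0<t\le\tau.\tag{5}$$
If instead $v=0$, then $x^f_{\bar u}\equiv0$. The same holds for $g$. As $(\tau,\tau)$ is matched, $f(0,\bar u)=0$ if and only if $g(0,\bar u)=0$.

Suppose both vanish for all large $\bar u$. Lemma 6 and Fact 12, applied along lines, show that they vanish for every $\bar u$. All trajectories are then zero, and we are done. Otherwise, fix $\bar u$ and $\delta$ such that (4) and (5) hold for both systems, each with its own nonzero $v$.

**Step 2: delaying the start.** Let $\chi$ be $0$ on $[0,4]$, linear on $[4,5]$, and $1$ on $[5,\infty)$. For $\pi\in\Pi(\bar u,\delta)$, small $\varepsilon>0$ and $\lambda\ge0$, set
$$\pi^{\varepsilon,\lambda}(x)=\bar u+\lambda(1-|x|/\varepsilon)_+e_1+\chi(|x|/\varepsilon)\,(\pi(x)-\bar u).$$
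Let $x$ be the trajectory of $f$ under this policy. Let $D_f\in(0,\infty]$ be the first time at which $|x|=3\varepsilon$. It depends on $\varepsilon$ and $\lambda$, but not on $\pi$.

Suppose $D_f<\infty$, and let $t_0$ be the last earlier time with $|x|=\varepsilon$. As long as $\varepsilon\le|x|\le5\tau|v|$ after $t_0$, (4) gives
$$x(t)=x(t_0)+(t-t_0)\bar v(t),\qquad|\bar v(t)-v|\le|v|/10,\qquad|\dot x(t)-v|\le|v|/10 .$$
For such $t\ge D_f$, we have $1.1|v|(t-t_0)\ge2\varepsilon$, and therefore
$$\langle x(t),\dot x(t)\rangle\ge0.79|v|^2(t-t_0)-1.1\varepsilon|v|>0.\tag{6}$$
So $|x|$ increases from time $D_f$ until it reaches $5\tau|v|$, which takes longer than $\tau$ for small $\varepsilon$. It reaches $5\varepsilon$ by time $D_f+7\varepsilon/|v|$, and after that the control is $\pi(x)$. Grönwall's inequality now gives
$$\big|x^f_{\pi^{\varepsilon,\lambda}}(t)-x^f_\pi((t-D_f)_+)\big|\le K\varepsilon\qquad\text{for }0\le t\le\tau,\tag{7}$$
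with $K$ independent of $\varepsilon,\lambda,\pi$. This also holds when $D_f=\infty$. Define $D_g$ in the same way.

For fixed $\varepsilon$, the map $\lambda\mapsto\min\{D_f,\tau\}$ is continuous. Indeed, trajectories depend continuously on $\lambda$, and the crossing is transversal by (6). At $\lambda=0$, we have $D_f=O(\varepsilon)$. On the ball $|x|\le\varepsilon/2$, the control has size at least $\lambda/2-|\bar u|$. Since $f$ vanishes at infinity, $D_f\to\infty$ as $\lambda\to\infty$. The same holds for $D_g$.

**Step 3: the two delays agree.** Fix an integer $Q\ge2$. For small $\varepsilon$, the intermediate value theorem gives $\lambda$ with $\max\{D_f,D_g\}=\tau/Q$. Along a sequence $\varepsilon\to0$, the delays converge to a pair $(p_f,p_g)$ with $\max\{p_f,p_g\}=\tau/Q$.

Let $(a,b)\in[0,\tau]^2$ be matched. Apply this to $\pi^{\varepsilon,\lambda}$ and pass to the limit in (7). We obtain
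$$x^f_\pi((a-p_f)_+)=x^g_\pi((b-p_g)_+)\qquad\text{for all }\pi\in\Pi(\bar u,\delta).$$
By Lemma 8(i), the pair $((a-p_f)_+,(b-p_g)_+)$ is again matched. By induction, $(\tau-jp_f,\tau-jp_g)$ is matched for $0\le j\le Q$.

At $j=Q$, one coordinate is zero. By (5), so is the other. Hence $p_f=p_g=\tau/Q$. As $Q$ was arbitrary, $(t,t)$ is matched for a dense set of $t\in[0,\tau]$, and by continuity for all of them. Lemma 8(ii) completes the proof. ∎

*Proof of sufficiency in Theorem 3.* By Proposition 1, it is enough to show that $\omega(\eta)\to0$ as $\eta\to0$. If $\Lambda(S)=[0,T]$, then $\omega(\eta)\le\eta$ for any kernel. Now assume (K). If $\omega(\eta)\not\to0$, compactness of $\mathcal F_B$ gives $f,g$ with $\operatorname{dist}(f,g)=0$ whose trajectories differ for some $\pi\in\Pi$. This contradicts Theorem 2 at a positive $\tau\in\Lambda(S)$. ∎

### A.4 Lower Bounds on the Regret

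We first turn a difference between two trajectories into a decision problem.

**Lemma 9.** *Let $X_\pm:[0,T]\to\mathbb R$ be $1$-Lipschitz with $X_\pm(0)=0$, and let $\Delta=\int_0^T(X_+-X_-)\,dt$. There is a $1$-Lipschitz cost $\ell$ such that $J_\pm(\pi)=\int_0^T\ell(X_\pm e_1,\pi(X_\pm e_1))\,dt$ satisfies*
$$\big(J_+(\pi)-\inf_\Pi J_+\big)+\big(J_-(\pi)-\inf_\Pi J_-\big)\ge\kappa|\Delta|/2\qquad\text{for all }\pi\in\Pi.$$
*The constant $\kappa>0$ depends only on $T$ and $L_\pi$.*

*Proof.* Let $\bar x=\frac1{2T}\int_0^T(X_++X_-)\,dt$. Let $\zeta(s)=\kappa(s-\bar x)$ on $[-T,T]$, extended by constants, and put
$$2\ell(x,u)=1-|u_1|+u_1\zeta(x_1).$$
For small $\kappa$, this cost is $1$-Lipschitz and $|\zeta|\le2\kappa T\le1$. We have $\int_0^T\zeta(X_\pm)\,dt=\pm\kappa\Delta/2$. Constant policies with $|u_1|=1$ therefore give $\inf J_\pm\le-\kappa|\Delta|/4$. It remains to prove that $J_+(\pi)+J_-(\pi)\ge0$.

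Suppose $u_1$ vanishes somewhere along one of the two curves. Then $|u_1|\le1/2$ for a time of at least $t_*=\min\{T,1/(2L_\pi)\}$. Hence $2(J_++J_-)\ge t_*/2-4\kappa T^2\ge0$ for small $\kappa$.

Otherwise $u_1$ has the same constant sign $s$ along both curves, since they start at the same point. Then $2\ell=(1-|u_1|)(1-s\zeta)+s\zeta\ge s\zeta$, and the two integrals of $\zeta$ cancel. ∎

*Proof of necessity in Theorem 3.* Suppose that (K) fails and $\Lambda(S)\neq[0,T]$. Some interval then meets only finitely many $S_n$. As these sets are finite, there is an open interval $I\subset(0,T)$ that meets none of them.

We first construct bumps. Let $W(r)=w(r_0+\sqrt d\,r)+2\log(1+r)$, and put $a_j=W^{-1}(j)$ for large $j$. Since $\int_1^\infty W(r)r^{-2}dr<\infty$, we have $\sum_j1/a_j<\infty$. Let $\varphi$ be the density of $\sum_{j\ge j_0}(e/a_j)U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. Its support can be made arbitrarily small by increasing $j_0$.

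The Fourier transform of $\varphi$ is a product of sinc factors. Each factor with $a_j\le|\xi|$ is at most $1/e$ in modulus, so $|\hat\varphi(\xi)|\le Ce^{-W(|\xi|)}$. Consider a tensor product of $d$ functions whose transforms satisfy such a bound. Its transform is at most $Ce^{-w(r_0+|\xi|)}\prod_i(1+|\xi_i|)^{-2}$, so it lies in $\mathcal H_k$. Convolving one such density with the indicator of a long interval gives a function $\psi$ that satisfies the same bound and equals $1$ on $[-T-1,T+1]$.

Now set
$$f_\pm(z)=\big(v\psi(z_1)+b\varphi(z_1-p_\pm)\big)\prod_{i=2}^d\psi(z_i)\;e_1 .$$
First choose $v\in(0,1/2]$ such that the term containing $v$ has norm at most $B/2$. Next choose $\varphi$ and $p_+<p_-$ such that the two bumps have disjoint supports inside $vI$. Finally choose $b>0$ so small that $f_\pm\in\mathcal F_B$ and $b\varphi\le1/2$.

Under every policy, the trajectory is $X_\pm e_1$, where $\dot X_\pm=v+b\varphi(X_\pm-p_\pm)$. Both curves cross both supports during $I$, and they gain the same amount of time in doing so. Their values and derivatives therefore agree outside $I$. Since $X_+$ meets its bump first, $X_+\ge X_-$, with strict inequality somewhere. Thus $\Delta>0$, while the observations have the same law under $f_+$ and $f_-$. Lemma 9 gives $R_N^*(S)\ge\kappa\Delta N/4$. ∎

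*Proof of Theorem 4(b).* Let $n=\lceil\log_2N\rceil$, and define
$$E(s)=e^{-s^2/2}\sum_{j<n}\frac{(s^2/2)^j}{j!},\qquad q(t)=t^2\prod_{t_i\in S_1}(t-t_i)^2.$$
On $[-1,1]$, we have $|1-E|\le2^{-n}$. By Fact 13, $\|E\|^2=\sum_{j<n}\binom{2j}j4^{-j}\le n$. For small constants $c_1,c_2$, put
$$v=c_1n^{-d/2},\qquad b=c_2(v/\sqrt n)^{2m+1},\qquad P(s)=b\,q'(s/v),$$
$$f_\pm(z)=v\sum_{j<n}(\pm P(z_1))^j\prod_{i=1}^dE(z_i)\;e_1 .$$

Each $P^jE$ with $j<n$ is a Gaussian times a polynomial of degree at most $Cn$. By Fact 13, multiplication by $s$ has norm at most $C\sqrt n$ on such functions. So multiplication by $P$ has norm at most $Cb(\sqrt n/v)^{2m+1}\le1/2$. It follows that $\|f_\pm\|_k\le2vn^{d/2}\le B$.

Compare $f_\pm$ with the scalar fields $v/(1\mp P)$. For large $n$, these fields are $1$-Lipschitz on $[0,2vT]$ and equal $v(1+O(b))$ there. Their solutions are $X_\pm=vy_\pm$, where $t=y_\pm\mp bq(y_\pm)$. At every grid time, $X_\pm(t_i)=vt_i$ and $\dot X_\pm(t_i)=v$. Moreover,
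$$\Delta=vb\int_0^T\big(q(y_+)+q(y_-)\big)\,dt\ge cvb\ge cn^{-(d+1)(m+1)}.$$

On $[0,2vT]\times\{0\}\times\mathcal U$, the first component of $f_\pm$ differs from $v/(1\mp P)$ by at most $Cv2^{-n}$. Hence, for every policy, the states, derivatives and costs under $f_\pm$ are within $C/N$ of those along $X_\pm e_1$. With the cost from Lemma 9, the two regrets of any policy sum to at least $\kappa\Delta/2-C/N\ge\kappa\Delta/4$.

The means of each observation under $f_+$ and $f_-$ differ by at most $C/N$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $C/N$. By Pinsker's inequality, their total variation distance is at most $1/2$ for large $N$. The two expected regrets therefore sum to at least $\kappa\Delta N/8$. ∎

### A.5 Bounding the Modulus for the RBF Kernel

To obtain a rate, we replace the large controls of Section A.3 by a signed mixture of admissible controls.

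**Lemma 10.** *For small $\varepsilon>0$, there are $n\le C\varepsilon^{-4}$ controls $u_1,\dots,u_n\in\mathcal U$ and reals $c_j$ with*
$$\sum_jc_j=1,\qquad\max_j|c_j|\le\exp\big(C\varepsilon^{-4}\log(1/\varepsilon)\big),$$
*and the following property. For every $f\in\mathcal F_B$, the field $f_\infty(x)=\sum_jc_jf(x,u_j)$ satisfies $|f_\infty(x)|\le C\varepsilon$ for all complex $x$ with $|\operatorname{Im}x|\le1$.*

*Proof.* Let $\phi(s)$ be the RBF kernel on $\mathbb R^{d_u}$ centered at $se_1$, viewed as an element of its RKHS. Then $\langle\phi(s),\phi(s')\rangle=e^{-(s-s')^2/2}$ and $\|\phi^{(n)}(s)\|^2=(2n-1)!!\le2^nn!$. For $Q=\lceil12/\varepsilon^2\rceil$,
$$\Big\|\frac1Q\sum_{i=1}^Q\phi(i)\Big\|^2\le\frac3Q\le\frac{\varepsilon^2}4 .$$

Take $n=22Q^2$. Replace each $\phi(i)$ by the value at $i$ of the Lagrange interpolant with nodes $j/n$, $1\le j\le n$. The error is at most
$$Q^n2^{n/2}/\sqrt{n!}\le\big(Q\sqrt{2e/n}\big)^n\le2^{-n}\le\varepsilon/2.$$
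The Lagrange weights sum to one, and each is at most $(nQ)^n$ in modulus. Let $c_j$ be their averages over $i$, and let $u_j=(j/n)e_1$. Then $\|\sum_jc_j\phi(j/n)\|\le\varepsilon$.

By the tensor product structure in Fact 13, each component of $f_\infty$ has norm at most $B\varepsilon$ in the RBF space on $\mathbb R^{d_x}$. The pointwise bound in the same fact gives the claim. ∎

**Lemma 11.** *Under the hypotheses of Theorem 4(a), $\omega(\eta)\le C(\log(1/\eta))^{-1/9}$ for small $\eta$.*

*Proof.* Put $\varepsilon=(\log(1/\eta))^{-1/9}$. Let $f,g\in\mathcal F_B$ satisfy $\operatorname{dist}(f,g)\le\eta$, and let $h=f-g$. The signal contains both the state and its derivative, and $g$ is Lipschitz. Hence
$$|h(z^f_{\pi'}(\tau))|\le C\eta\qquad\text{for all }\pi'\in\Pi.\tag{8}$$
Fix $\pi\in\Pi$ and $t_*\le T$, and write $(x_*,u_*)=z^f_\pi(t_*)$. By Grönwall's inequality, it suffices to prove $|h(x_*,u_*)|\le C\varepsilon$.

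Let $\bar u=\pi(0)$ and $v=f(0,\bar u)$. If $|v|\le\varepsilon$, the whole trajectory stays within $C\varepsilon$ of its starting point, and (8) gives the claim. So assume $|v|>\varepsilon$. Set
$$\delta=\exp\big(-C_1\varepsilon^{-4}\log^2(1/\varepsilon)\big),$$
where the constant $C_1$ is chosen in Step 3.

**Step 1: open-loop controls.** Let $p:[0,\tau]\to\mathcal U$ be $1/\delta$-Lipschitz. Let $x_\lambda$ be the trajectory of $f$ under the open-loop control $p_\lambda=\bar u+\lambda(p-\bar u)$, and suppose $0\le\lambda\le c\delta^2$. As long as $|x_\lambda|\le2\tau|v|$,
$$|\dot x_\lambda-v|\le L_f\big(2\tau|v|+\lambda\operatorname{diam}\mathcal U\big)\le|v|/2 .$$
By continuity, this holds on all of $[0,\tau]$. So $s(t)=\langle x_\lambda(t),v/|v|\rangle$ increases at rate at least $\varepsilon/2$.

Consider the policy $x\mapsto p_\lambda(s^{-1}(\langle x,v/|v|\rangle))$, with the argument of $s^{-1}$ clipped to $[0,s(\tau)]$. It generates $x_\lambda$, and its Lipschitz constant is at most $2\lambda/(\delta\varepsilon)\le L_\pi$. By (8), $|h(x_\lambda(\tau),p_\lambda(\tau))|\le C\eta$ for $\lambda\in[0,c\delta^2]$. Fact 13 and Lemma 14 then give
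$$|h(x_1(\tau),p(\tau))|\le C\eta^{c/\log(1/\delta)}\le C\delta.\tag{9}$$
The last inequality holds for small $\eta$, because $\log^2(1/\delta)=o(\varepsilon^{-9})$.

**Step 2: convex mixtures.** Put $a=t_*/\tau$ and $u_0(t)=\pi(x^f_\pi(at))$, which is $C$-Lipschitz. Let $u_1,\dots,u_n$ be the constant controls of Lemma 10. For a probability vector $(\alpha_0,\dots,\alpha_n)$, let $y$ solve
$$\dot y=\sum_{j=0}^n\alpha_jf(y,u_j(t)),\qquad y(0)=0.\tag{10}$$

Split $[0,\tau]$ into $K=\lceil\delta^{-1/2}\rceil$ equal slots. Let $\tilde p$ follow $u_j$ on a subinterval that fills a fraction $\alpha_j$ of each slot. Each map $s\mapsto f(y(s),u_j(s))$ is $C$-Lipschitz. Freezing these maps on each slot shows that
$$\Big|\int_0^t\big(f(y,\tilde p)-\dot y\big)\,ds\Big|\le C/K\qquad\text{for all }t\le\tau.$$

Extend $\tilde p$ by $u_*$ after time $\tau$, and let $p(t)$ be its average over $[t,t+\delta\operatorname{diam}\mathcal U]$. Then $p$ is $\mathcal U$-valued and $1/\delta$-Lipschitz, $p(\tau)=u_*$, and $\|p-\tilde p\|_{L^1}\le CKn\delta$. By Grönwall's inequality, the trajectory of $p$ is within $C(1/K+Kn\delta)$ of $y$. From (9), we conclude that
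$$|h(y(\tau),u_*)|\le Cn\sqrt\delta.\tag{11}$$

**Step 3: signed mixtures.** Let $y_\mu$ solve (10) with weights
$$\alpha_0=\frac{1-\mu}{n+1}+\mu a,\qquad\alpha_j=\frac{1-\mu}{n+1}+\mu(1-a)c_j\quad(j\ge1).$$
These weights sum to one. They are nonnegative for $0\le\mu\le\mu_0=\exp(-C\varepsilon^{-4}\log(1/\varepsilon))$, so (11) applies on that interval. The vector field equals
$$\frac{1-\mu}{n+1}\sum_{j=0}^nf(y,u_j(t))+\mu\big(af(y,u_0(t))+(1-a)f_\infty(y)\big).$$
Although the $c_j$ are large, Lemma 10 bounds this field by a constant on a fixed complex neighborhood of $\mathbb R^{d_x}\times[0,1]$. For sufficiently large $C_1$, Lemma 14 gives
$$|h(y_1(\tau),u_*)|\le C\big(Cn\sqrt\delta\big)^{c/\log(1/\mu_0)}\le C\varepsilon .$$

Finally, $\dot y_1=af(y_1,u_0(t))+O(\varepsilon)$, and $t\mapsto x^f_\pi(at)$ solves this equation without the error term. Hence $|y_1(\tau)-x_*|\le C\varepsilon$, and so $|h(x_*,u_*)|\le C\varepsilon$. ∎

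*Proof of Theorem 4(a).* Truncate the expansion in Fact 13 at total degree $C\log(1/\eta)$. This approximates every member of $\mathcal F_B$ within $c\eta$ on $\mathcal Z_0$, and leaves a bounded set of dimension $O(\log^d(1/\eta))$. Thus $\log M(\eta)\le C\log^{d+1}(1/\eta)$. Choose $\log(1/\eta)=c(\log N)^{1/(d+1)}$, so that $N_0(\eta)\le\sqrt N$. Proposition 1 and Lemma 11 give the result. ∎

### A.6 Linear Regret of Optimistic Planning

*Proof of Proposition 5.* Let $f^*(z)=\frac B2e^{-|z|^2/2}$, which has norm $B/2$. Let $X$ be its strictly increasing trajectory under $u\equiv1$. Set
$$p(x,u)=b\,e^{-(x^2+u^2)/2}\prod_{t_i\in S_1}(x-X(t_i))^2,$$
with $b>0$ so small that $\|p\|_k\le B/2$. The trajectory $\tilde X$ of $f^*+p$ under $u\equiv1$ satisfies $\tilde X\ge X$ and $\tilde X\not\equiv X$.

Choose $\theta$ strictly between the time averages of $\arctan X$ and $\arctan\tilde X$. For a small $\kappa>0$, define
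$$2\ell(x,u)=1-|u|+\kappa u_+(\theta-\arctan x).$$
Then $J(1,f^*+p)<0<J(1,f^*)$ and $J(-1,f^*)=0$. It suffices to show that, on the event (2), every episode follows $X$ with $u\equiv1$. Assume this for the first $n\ge0$ episodes.

The function $p$ vanishes at all data points, so $|p|\le\|p\|_ks_n$. Together with (2), this gives $f^*+p\in\mathcal M_n$. The optimistic pair $(\pi,f)$ therefore has negative cost. Let $\hat X$ and $u$ be its trajectory and control.

Let $z_1=(X(t_1),1)$ for a grid time $t_1$. For $n\ge1$, this point has been measured $n$ times, so $s_n(z_1)\le\sigma_y/\sqrt n$. Hence $\beta_ns_n(z_1)$ is bounded over all $n\ge0$, and so is $|f(z_1)|$. Since $f$ is $L_f$-Lipschitz, the speed of $\hat X$ is bounded independently of $n$ and $\kappa$.

As in Lemma 9, a zero of $u$ would make the cost positive for small $\kappa$. If $u<0$ throughout, the cost is nonnegative. Thus $u>0$ throughout.

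Replacing $\pi$ by the constant $1$ removes the penalty $\frac12\int(1-u)\,dt$. By Grönwall's inequality, it changes the rest of the cost by at most $C\kappa\int(1-u)\,dt$. For small $\kappa$, optimality forces $u\equiv1$.

Finally, $\max\{f,f^*\}\in\mathcal M_n$, and its trajectory under $u\equiv1$ dominates both $\hat X$ and $X$. The cost $\ell(\cdot,1)$ is strictly decreasing, so optimality forces this trajectory to equal $\hat X$. Thus $\hat X\ge X$, and $\pi=1$ on $[0,X(T)]$. The true system follows $X$ again. ∎

### A.7 Useful Facts and Inequalities

**Fact 12 (Denjoy–Carleman; Hörmander, 1983, Theorem 1.3.8).** *Let $L_n>0$ be nondecreasing with $\sum_n1/L_n=\infty$. Suppose that $G$ is smooth on a compact interval and that $|G^{(n)}|\le(KL_n)^n$ for all $n\ge1$. If $G$ vanishes on a subinterval, it vanishes on the whole interval.*

**Fact 13 (RBF space; Steinwart, Hush and Scovel, 2006).** *In one dimension, the functions $e^{-s^2/2}s^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of the RBF space. In higher dimensions, the space is the tensor product of one-dimensional spaces. Every element $g$ extends to an entire function with $|g(z)|\le\|g\|_ke^{|\operatorname{Im}z|^2}$.*

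**Lemma 14 (Propagation of smallness).** *Let $F(t,x,\lambda)$ and $H(x,\lambda)$ be holomorphic in $(x,\lambda)$ and bounded by $M$ on the complex $r$-neighborhood of $\mathbb R^{d_x}\times[0,1]$. Suppose that $F$ is continuous in $t$ and real for real arguments. Let $\dot x_\lambda=F(t,x_\lambda,\lambda)$ with $x_\lambda(0)=0$, and put $G(\lambda)=H(x_\lambda(\tau),\lambda)$. If $|G|\le\gamma\le1$ on $[0,a]$, where $0<a\le1/2$, then*
$$|G(1)|\le C\gamma^{c/\log(1/a)}.$$
*The constants depend only on $M,r,\tau$ and the dimensions.*

*Proof.* By Cauchy's estimates and Grönwall's inequality, $x_\lambda$ stays within $C|\lambda-\lambda_0|$ of the real solution $x_{\lambda_0}$ when $\lambda$ is near $\lambda_0\in[0,1]$. So $G$ is holomorphic and bounded by $M$ on the $r'$-neighborhood $\Omega$ of $[0,1]$, for a constant $r'\in(0,1]$.

The two-constants theorem (Ransford, 1995) gives $|G(1)|\le M^{1-\vartheta}\gamma^\vartheta$, where $\vartheta$ is the harmonic measure of $[0,a]$ in $\Omega\setminus[0,a]$, seen from $1$. It remains to show that $\vartheta\ge c/\log(1/a)$. We may assume that $a\le r'/100$.

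The Green function of $\mathbb C\setminus[0,a]$ with pole at infinity is $\Gamma(\lambda)=\int\log(4|\lambda-s|/a)\,d\nu(s)$, for a probability measure $\nu$ on $[0,a]$. On the circle $|\lambda|=r'$, it is at least $\Gamma_0=\log(4(r'-a)/a)$, while $\Gamma(r'/2)\le\log(2r'/a)$. By the maximum principle, the harmonic measure seen from $r'/2$ is at least $1-\Gamma(r'/2)/\Gamma_0\ge c/\log(1/a)$. Harnack's inequality along $[r'/2,1]$ transfers this bound to the point $1$. ∎
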